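# Causal discovery in variances from temporally aggregated scale mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for causality in variances are usually fitted at the rate at which the data are recorded. However, a recorded value such as a daily return is a sum of many unobserved increments, and the causal effects may act between these increments. In this paper, we study a multivariate scale mixture summed over blocks of unknown length. The noise is i.i.d. in time and independent of the scales, and its law is unknown but has tails lighter than exponential. The log-scale is the sum of two independent parts: a mixing, serially dependent, stationary Gaussian process, and a component with arbitrary dynamics that takes finitely many values at each time.

We prove that the law of the sums determines the block length and every lagged covariance of the Gaussian part. If the log-scale is Gaussian, it determines the entire fine-scale model. The fine-scale law is also determined in the non-Gaussian case, provided that the Gaussian autocovariances are nonzero within a block and that either the noise or the finite-valued component is independent across series. In these cases aggregation causes no loss of causal identifiability. For Gaussian autoregressive models with Gaussian noise, known order and block length, and a compact parameter set, we also give a consistent estimator based on finitely many moments.

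## 1 Introduction

Causal relations among time series often act on variances rather than on values. For example, turbulence in one market raises the volatility of another without predicting the sign of its return. Chen, Zhang and Chan [1] described such relations by a scale mixture whose log-scales follow a structural vector autoregression (SVAR). They showed that non-Gaussian innovations make the contemporaneous causal order identifiable. In daily stock indices they found same-day effects from Europe to the United States, which they explained by the time difference between the markets.

This explanation suggests that the same-day effects are lagged effects on a faster time scale, which is also a classical account of instantaneous causality [2]. The mechanism of interest is then the fast one, and it is not clear that the data contain it. The scales are never observed. They are multiplied by noise of unknown law, and the products are added up, which discards their order. Even the number of terms in the sum is unknown. Furthermore, measured log-volatilities are close to Gaussian [3], so the usual source of identifiability may be missing.

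In this paper, we show that the fast mechanism can nevertheless be identified. We assume light-tailed i.i.d. noise, and a log-scale that is a serially dependent Gaussian process plus an independent finite-valued process. The contributions are three-fold.

First, we identify the aggregation factor and all lagged auto- and cross-covariances of the Gaussian part. They need only vanish at infinity, and no sign, shape or parametric form is imposed. The noise may have any dependence across series.

Secondly, we identify the whole law of the fine-scale process. For Gaussian log-scales this needs no further assumption, and it yields the lagged causal graph with feedback and correlated innovations allowed. For non-Gaussian log-scales it holds under a memory condition and a cross-sectional independence condition. It then also yields the fine-scale contemporaneous graph of an SVAR whose innovations become Gaussian location mixtures at a fixed starting time.

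Thirdly, for compact families of Gaussian autoregressive models with Gaussian noise and known aggregation factor, we show that finitely many moments suffice for consistent causal discovery.

## 2 Related work

A scale mixture has the form $\mathbf x_t=\mathbf u_t\odot\boldsymbol\sigma_t$, where $\odot$ is the element-wise product. Causal models for $\boldsymbol\sigma_t$ were proposed with Gaussian noise in [4] and with binary noise in [5]. In [1], the log-scales $\mathbf y_t=\log\boldsymbol\sigma_t$ satisfy

$$\mathbf y_t=\mathbf A_0\mathbf y_t+\sum_{\tau=1}^L\mathbf B_\tau\mathbf y_{t-\tau}+\boldsymbol\epsilon_t. \tag{1}$$

The analysis rests on the identity $\log|\mathbf x_t|=\mathbf y_t+\log|\mathbf u_t|$. Nonparametric identifiability results are also available for a dependent signal plus unknown noise [6]. However, the logarithm of a sum has no such form, so these arguments do not apply after aggregation.

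For causality in the mean, fine-scale linear autoregressions have been identified from subsampled data [7, 8] and from aggregated data [9]. These results assume independent non-Gaussian innovations and linear observations. For nonlinear mechanisms, aggregation can seriously distort the output of standard discovery methods [10].

For variances, aggregated GARCH models have been studied extensively [11], and they can show spurious Granger causality [12]. Bolko et al. [13] estimate parametric univariate log-normal volatility models from low-order moments of integrated variance. They point to the law of a sum of correlated log-normals as a major difficulty. We are not aware of a published result that identifies nonparametric cross-dependencies, the noise law and the aggregation factor together.

Our proof draws on several known ideas. A sum of correlated log-normals is typically large because one summand is large [14]. Identifiability of Gaussian mixtures is a matter of linear independence [15]. Random sampling times can remove aliasing [16]. We also use the classical method of majorants for series inversion. The main new ingredient is Lemma A.2, which turns the asymptotic dominance of one summand into exact identities, without knowledge of the noise law.

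## 3 Aggregated scale-mixture model and its identifiability

We call the fine time points $t=0,1,\dots$ *ticks*, and we call $I_n=\{nN,\dots,nN+N-1\}$ *day* $n$. The $m\times1$ observed vectors $\mathbf z_n$ are generated by

$$\mathbf z_n=\sum_{t\in I_n}\mathbf x_t,\qquad \mathbf x_t=\mathbf u_t\odot\exp(\mathbf y_t),\qquad \mathbf y_t=\mathbf g_t+\mathbf b_t. \tag{2}$$

The processes $\mathbf u$, $\mathbf g$ and $\mathbf b$ are independent. The assumptions are as follows.

$\mathcal A_1$ The $\mathbf u_t$ are i.i.d. Each $u_{it}$ is almost surely nonzero, and $\mathbb E e^{a|u_{it}|}<\infty$ for all $a>0$.

$\mathcal A_2$ The process $\mathbf g$ is centered, stationary and Gaussian. Its covariances $K_{ij}(h)=\mathbb E\, g_{it}g_{j,t+h}$ satisfy $K_{ii}(0)>0$ and $\mathbf K(h)\to\mathbf 0$ as $h\to\infty$.

$\mathcal A_3$ For each $t$, $\mathbf b_t$ takes finitely many values.

$\mathcal A_4$ Either $\mathbf K(h)\ne\mathbf 0$ for some $h\ne0$, or $N$ is given.

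The components of $\mathbf u_t$ may be dependent. Gaussian and binary noise are covered. So is noise with random signs and jointly log-normal magnitudes, as used for estimation in [1], since a white Gaussian term can be included in $\mathbf g$. The process $\mathbf b$ need not be stationary, linear or Markov. It can represent regimes, jumps or intraday seasonality.

In the two theorems, we compare (2) with a second model, marked by tildes. Both satisfy $\mathcal A_1\sim\mathcal A_3$, and they give the process $\mathbf z$ the same law. "$N$ is given" means $\tilde N=N$. All proofs are in the appendix.

**Theorem 3.1** *If $\mathcal A_4$ holds, then $\tilde N=N$, $\tilde{\mathbf K}(h)=\mathbf K(h)$ for all $h\neq0$, and $\tilde K_{ii}(0)=K_{ii}(0)$ for all $i$.*

The next theorem gives conditions under which the whole fine-scale law is recovered.

**Theorem 3.2** *Suppose that $\mathcal A_4$ and one of the following conditions hold.*

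*(a) $\mathbf b=\tilde{\mathbf b}=\mathbf 0$.*

*(b) $K_{ii}(h)\ne0$ for all $i$ and $0<h<N$, and in both models the components of the noise are independent.*

*(c) $K_{ii}(h)\ne0$ for all $i$ and $0<h<N$, and in both models the $m$ component processes of the finite-valued part are independent.*

*Then $\tilde{\mathbf K}=\mathbf K$, and the processes $\mathbf u\odot e^{\mathbf b}$ and $\tilde{\mathbf u}\odot e^{\tilde{\mathbf b}}$ have the same law. In particular, $\mathbf x$ and $\tilde{\mathbf x}$ have the same law.*

Within each of these classes, any causal quantity that is identifiable from tick data is therefore identifiable from daily sums. The factors $\mathbf u$ and $e^{\mathbf b}$ cannot in general be separated even from tick data, since an i.i.d. finite-valued factor can be moved between them.

We give two consequences for autoregressive mechanisms.

**Corollary 3.1** *Consider the models satisfying $\mathcal A_1$ in which $\mathbf y_t=\sum_{\tau=1}^L\mathbf C_\tau\mathbf y_{t-\tau}+\mathbf e_t$ is a stable, stationary, centered Gaussian autoregression, with $L\geq 1$, $\mathbf C_L\ne\mathbf 0$ and $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf e_t)\succ0$. In this class, the law of $\mathbf z$ determines $N$, $L$, every $\mathbf C_\tau$, $\boldsymbol\Sigma$ and the law of $\mathbf u_t$.*

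Thus same-day effects that take at least one tick can be oriented without non-Gaussianity, acyclicity or a rank condition. Effects within a single tick are treated next.

**Corollary 3.2** *Consider the models in which $\mathbf u_t$ satisfies $\mathcal A_1$ and has independent components, and $\mathbf y$ follows a stable SVAR (1) with $L\geq1$ such that:*

- *$\mathbf A_0$ is acyclic and $\mathbf B_L$ is invertible.*
- *$\epsilon_{it}=\eta_{it}+\xi_{it}1_{\{t\ge0\}}$ for $t\in\mathbb Z$. All the $\eta_{it},\xi_{it}$ are independent, with laws not depending on $t$. Each $\eta_{it}$ is nondegenerate centered Gaussian, and each $\xi_{it}$ is nonconstant and finite-valued.*
- *The stationary part of $\mathbf y$ driven by $\boldsymbol\eta$ has $K_{ii}(h)\ne0$ for all $i$ and $0<h<N$.*

*In this class, the law of $\mathbf z$ determines $N$, $L$, $\mathbf A_0$ and every $\mathbf B_\tau$.*

Corollary 3.2 concerns a process with a starting time, as in repeated trials. Its stationary counterpart violates $\mathcal A_3$ and is not covered.

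The idea of the proofs is easiest to see when $\mathbf b=\mathbf 0$. We show that the moments of $\mathbf z$ determine the joint law of the log-scales at one uniformly random tick per day. They also determine corresponding quantities involving several ticks per day. The sampled ticks are unlabeled, but the serial dependence of $\mathbf g$ restores their order.

## 4 Parameter learning and causal discovery

The proofs use moments of all orders. In this section, we show that finitely many suffice in a parametric model.

### 4.1 Estimation of the parameters

Fix $N$ and $L$. Let $\mathbf y$ be a stable, stationary, centered Gaussian autoregression of order at most $L$, and let $\mathbf u_t\sim\mathcal N(\mathbf 0,\mathbf S)$. Let $\Theta$ be a compact set of such parameters $\theta=(\mathbf C_1,\dots,\mathbf C_L,\boldsymbol\Sigma,\mathbf S)$ with $\boldsymbol\Sigma,\mathbf S\succ0$. Denote by $\mu_d(\theta)$ the vector of moments of $(\mathbf z_0,\dots,\mathbf z_d)$ of degree at most $d$, and by $\hat\mu_d$ the corresponding time averages over $T$ days.

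**Theorem 4.1** *There are $d<\infty$ and $c>0$ such that $\mu_d$ is injective on $\Theta$, and any measurable minimizer $\hat\theta$ of $\|\mu_d(\cdot)-\hat\mu_d\|$ over $\Theta$ satisfies $\hat\theta-\theta=O_P(T^{-c})$ for every true $\theta\in\Theta$. For Lebesgue almost every $\theta\in\Theta$, the error is $O_P(T^{-1/2})$.*

### 4.2 Estimation of the graph

By Theorem 4.1, the following algorithm returns the fine-scale graph with probability tending to one.

**Algorithm 1** Causal discovery in variances from aggregated data

1. Compute $\hat\mu_d$.
2. Minimize $\|\mu_d(\theta)-\hat\mu_d\|$ over $\Theta$.
3. Report an edge $y_{j,t-\tau}\to y_{it}$ whenever $|[\hat{\mathbf C}_\tau]_{ij}|>1/\log T$.

The proof gives no explicit bound on $d$, and we make no claim about accuracy in small samples.

## 5 Examples

### 5.1 Daily sums can reveal what daily log-scales hide

Let $N\ge4$ and $\mathbf b=\mathbf 0$. With independent standard Gaussian $\eta_{it}$, put

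$$g_{1t}=\eta_{1t},\qquad g_{2t}=g_{1,t-1}-2g_{1,t-2}+g_{1,t-3}+\eta_{2t}.$$

Here $g_2$ does not Granger-cause $g_1$. In the time-reversed process it does, because $g_1$ is then white but correlated with the past of $g_2$.

The covariance between the daily sums of $g_1$ and $g_2$, taken $n$ days apart, is $\sum_h(N-|h-nN|)_+K_{12}(h)$. The weight is affine on $[0,N]$, so this covariance is zero for all $n$. Hence the daily sums of the log-scales have the same law in the two models. So do their daily samples, since $K_{12}(nN)=0$. In contrast, the noisy observations $\mathbf z$ distinguish the two models by Theorem 3.1.

### 5.2 The role of the assumptions on $\mathbf g$

The decay of $\mathbf K$ cannot be dropped. Let $N=3$ and $\mathbf b=\mathbf 0$, and let $u_1,u_2$ be independent. Let $g_{1t}$ repeat three independent standard Gaussian variables periodically. The choices $g_{2t}=g_{1,t-1}$ and $g_{2t}=g_{1,t+1}$ then give the same law of $\mathbf z$.

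Some memory is also needed in cases (b) and (c). If $\mathbf g$ is white, permuting the vectors $\mathbf b_t$ within each day leaves the law of $\mathbf z$ unchanged.

## 6 Conclusion

In this paper, we have asked whether causality in variances survives temporal aggregation. For light-tailed i.i.d. noise and mixing, serially dependent Gaussian log-scales, the sums determine the complete fine-scale model, including the aggregation factor and the noise law. Under the additional conditions of Theorem 3.2, the fine-scale law remains identifiable when a finite-valued component with arbitrary dynamics is added. Noise with exponential or power tails, dependence between the noise and the scales, and stationary non-Gaussian autoregressions are not covered by our proofs.

## Appendix A: Two lemmas on power series

For a tuple $k=(k_1,\dots,k_p)$ of positive integers, write

$$|k|=\sum_a k_a,\qquad e(k)=\sum_{a<a'}k_ak_{a'},$$

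and let $k_A$ be the subtuple indexed by a set $A$. We write $[\zeta^r]$ for the coefficient of $\zeta^r$.

A *kernel* $W=(W_p)_{p\ge1}$ is a sequence of symmetric real functions of such tuples. It acts on formal series $f=\sum_{k\ge1}f_k\zeta^k$ by

$$W[f]=\sum_{p\ge1}\frac1{p!}\sum_{k_1,\dots,k_p\geq1}W_p(k)\,f_{k_1}\cdots f_{k_p}\,\zeta^{|k|}.$$

Substitution gives $W[V[f]]=(W\circ V)[f]$, where

$$(W\circ V)_p(k)=\sum_\pi W_{|\pi|}\big((|k_A|)_{A\in\pi}\big)\prod_{A\in\pi}V_{|A|}(k_A) \tag{3}$$

and $\pi$ runs over the set partitions of $\{1,\dots,p\}$.

An *exponential sum* is a finite sum $\kappa\mapsto\sum_j d_j\lambda_j^\kappa$ with all $\lambda_j>0$. It is *positive* if it is nonempty and all $d_j>0$. An *exponential ratio* is an exponential sum divided by a positive one. These ratios are closed under sums, products and shifts of $\kappa$. A nonzero ratio has the form $d\lambda^\kappa+O(\vartheta^\kappa)$ as $\kappa\to\infty$, with $d\ne0$ and $0<\vartheta<\lambda$.

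We call $W$ *tame* if each $W_p$ is an exponential ratio in one argument whenever the others are fixed, and if, for some $C\geq1$ and $\gamma>0$,

$$|W_p(k)|\le p!\,C^{|k|}e^{-\gamma e(k)}\quad\text{for all }p,k. \tag{4}$$

**Lemma A.1** *(i) Linear combinations and compositions of tame kernels are tame.*

*(ii) Let $W$ be tame, with $W_1$ a positive exponential sum, $W_p=0$ for $p>N$, and $|W_p(k)|\le Ce^{-\gamma e(k)}W_1(|k|)$. Define $V_1=1/W_1$ and, for $p\geq2$,*

$$V_p(k)=-\frac1{W_1(|k|)}\sum_{|\pi|\ge2}W_{|\pi|}\big((|k_A|)_{A\in\pi}\big)\prod_{A\in\pi}V_{|A|}(k_A). \tag{5}$$

*Then $V$ is tame, and $V[W[f]]=f$ for all $f$.*

*Proof.* Linear combinations are clearly tame, and (3) and (5) preserve the exponential-ratio property. For every partition,

$$e(k)=e\big((|k_A|)_{A\in\pi}\big)+\sum_{A\in\pi}e(k_A). \tag{6}$$

Moreover, $\sum_\pi|\pi|!\prod_{A\in\pi}|A|!=p!\,2^{p-1}$ and $p\le|k|$. This proves (4) for compositions.

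For (ii), induction using (6) gives

$$|V_p(k)|\le \frac{c_p\,e^{-\gamma e(k)}}{\prod_aW_1(k_a)},\qquad c_1=1,\quad c_p=C\sum_{2\le|\pi|\le N}\prod_{A\in\pi}c_{|A|}.$$

The series $c(s)=\sum_pc_ps^p/p!$ is the unique formal solution of $c=s+C\sum_{j=2}^Nc^j/j!$ with $c(0)=0$. It converges near zero by the analytic implicit function theorem. So $c_p/p!$ grows at most geometrically, and $V$ satisfies (4).

By (3) and (5), $W[V[f]]=f$. The map $f\mapsto W[f]$ is injective, because $[\zeta^r]W[f]$ equals $W_1(r)f_r$ plus a function of $f_1,\dots,f_{r-1}$. Hence $V[W[f]]=f$. ∎

**Lemma A.2** *Let $u$ be a real random variable with $\mathbb E|u|>0$ and $M(R):=\mathbb Ee^{R|u|}<\infty$ for all $R$. Put $f(\zeta)=\mathbb Ee^{\zeta u}-1$. If $W$ is tame, then $W[f]$ is entire. If also $W[f](\zeta)=O(e^{\varepsilon|\zeta|})$ for every $\varepsilon>0$, then $W=0$. In particular, $W[f]=0$ implies $W=0$.*

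*Proof.* **Step 1: tuples without a dominant entry.** Put $\varphi=M-1$, so that $\sum_k|f_k|R^k\le\varphi(R)$ for $R\ge0$. Jensen's inequality gives $\varphi(R)^p\le M(R)^p-1\le\varphi(pR)$. Also, $\varphi$ is superadditive on $[0,\infty)$, since it is convex and vanishes at zero.

Let $T_r$ be the part of $W[f]$ that comes from tuples with $|k|-k_a\ge r$ for every $a$. For these tuples,

$$2e(k)=\sum_ak_a(|k|-k_a)\ge|k|\max(r,p-1)\ge|k|(r+p-1)/2.$$

By (4), the series $T_r$ converges absolutely and

$$|T_r(\zeta)|\le\sum_{p\ge1}\varphi\big(Ce^{-\gamma(r+p-1)/4}|\zeta|\big)^p\le\varphi(\vartheta_r|\zeta|),\qquad \vartheta_r=C\sum_{p\ge1}p\,e^{-\gamma(r+p-1)/4}. \tag{7}$$

Taking $r=0$ shows that $W[f]$ is entire. Note that $\vartheta_r\to0$ as $r\to\infty$.

**Step 2: tuples with a dominant entry.** For a positive integer $\kappa$, define the kernel $W^\kappa_p(k)=W_{p+1}(\kappa,k)$. It is tame. Put

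$$D_0(\kappa)=W_1(\kappa),\qquad D_r(\kappa)=[\zeta^r]\,W^\kappa[f]\quad(r\ge1).$$

Each $D_r$ is an exponential ratio. Since $e(\kappa,k)\ge\kappa|k|$, (4) gives $D_r(\kappa)=O\big((Ce^{-\gamma r})^\kappa\big)$.

Suppose that some $D_r$ is nonzero. Each nonzero $D_r$ has a leading term $d_r\lambda_r^\kappa$ with $\lambda_r\le Ce^{-\gamma r}$. Hence $\lambda=\max_r\lambda_r$ exists and is attained for only finitely many $r$. Choose $r_0$ larger than all of these and such that $\vartheta_{r_0}<\lambda$.

A tuple not counted in $T_{r_0}$ has an entry with $|k|-k_a<r_0$. This entry is unique when $|k|\ge2r_0$. By symmetry of the kernel, we therefore have, up to a polynomial of degree less than $2r_0$,

$$W[f]=\sum_{r<r_0}\zeta^r\sum_{\kappa\ge1}D_r(\kappa)f_\kappa\zeta^\kappa+T_{r_0}.$$

Consequently, for some $0<\vartheta<\lambda$ and as $|\zeta|\to\infty$,

$$W[f](\zeta)=P(\zeta)f(\lambda\zeta)+O\big(|\zeta|^{2r_0}M(\vartheta|\zeta|)\big),\qquad P(\zeta)=\sum_{r:\lambda_r=\lambda}d_r\zeta^r\not\equiv0.$$

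For $R>0$ we have

$$f(\lambda R)+f(-\lambda R)+2\ge M(\lambda R),\qquad M(\vartheta R)\le M(\lambda R)^{\vartheta/\lambda},\qquad M(\lambda R)\ge e^{\lambda R\,\mathbb E|u|},$$

the last two by Jensen's inequality. So $\max_\pm|W[f](\pm R)|\ge c\,e^{\lambda R\,\mathbb E|u|}$ for some $c>0$ and all large $R$. This contradicts the growth assumption. Thus every $D_r$ vanishes.

**Step 3: induction.** We have shown that $W_1=0$ and that $W^\kappa[f]=0$ for every $\kappa$. The same argument applied to each $W^\kappa$ gives $W_2=0$. Repeating it gives $W_p=0$ for all $p$. ∎

## Appendix B: Proof of Theorem 3.1

Put $v_i=K_{ii}(0)$ and $\gamma_i(h)=v_i-K_{ii}(h)\geq0$. If $\gamma_i(h)=0$ for some $h\neq0$, then $g_i$ is periodic, contrary to $\mathcal A_2$. Since $\gamma_i(h)\to v_i>0$, there is $\gamma>0$ with $\gamma_i(h)\ge\gamma$ for all $i$ and all $h\ne0$.

### B.1 The kernel of a block

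A *block* is a pair $(i,n)$ of a series and a day. For a fixed block, let $f(\zeta)=\mathbb Ee^{\zeta u_{it}}-1$ and define the random kernel

$$U_p(k)=e^{-v_i|k|^2/2}\sum_{\substack{t_1,\dots,t_p\in I_n\\ \text{distinct}}}\exp\Big(\sum_ak_ay_{it_a}\Big).$$

By the multinomial theorem, for $r\geq1$,

$$[\zeta^r]\,U[f]=e^{-v_ir^2/2}\,\mathbb E(z_{in}^r\mid\mathbf y)/r!. \tag{8}$$

The mean $W=\mathbb EU$ is

$$W_p(k)=\sum_{\substack{t_1,\dots,t_p\in I_n\\ \text{distinct}}}\exp\Big(-\sum_{a<a'}\gamma_i(t_a-t_{a'})k_ak_{a'}\Big)\,\mathbb E\exp\Big(\sum_ak_ab_{it_a}\Big). \tag{9}$$

It is tame by $\mathcal A_3$.

More generally, $\mathbb E[UF]$ is tame whenever $F$ is a finite linear combination of terms $e^{\ell(\mathbf y)}$, with $\ell$ a linear form in finitely many $y_{jt}$. Indeed, inserting $e^{\ell(\mathbf y)}$ multiplies the summand in (9) by a constant times $\exp\big(\sum_ak_a\operatorname{Cov}(g_{it_a},\ell(\mathbf g))\big)$, and adds $\ell(\mathbf b)$ to the last exponent.

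Since $\exp(\sum_ak_ab_{it_a})\le\sum_{t\in I_n}e^{|k|b_{it}}$, we have $0\le W_p(k)\le N!\,e^{-\gamma e(k)}W_1(|k|)$. Lemma A.1(ii) therefore gives a tame inverse $V$. Put

$$Q=U\circ V,\qquad q=W[f],\qquad\text{so that}\qquad U[f]=Q[q].$$

We claim that $\tilde v_i=v_i$. Suppose that $\tilde v_i<v_i$. Minkowski's inequality in the second model gives $|\mathbb Ez_{in}^r|\le C^r\,r!\,e^{\tilde v_ir^2/2}$ for some $C$. By (8), the coefficients of $W[f]$ are then bounded by $C^re^{-(v_i-\tilde v_i)r^2/2}$. So $W[f]=O(e^{\varepsilon|\zeta|})$ for every $\varepsilon>0$, and Lemma A.2 gives $W=0$. This is impossible because $W_1>0$. The claim follows by symmetry, and (8) now shows that $\tilde q=q$.

### B.2 Removing the noise

Call a finite family of distinct blocks *separated* if their noise variables are mutually independent in both models. Blocks on different days are always separated. In case (b) of Theorem 3.2, every family of distinct blocks is separated.

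Index a separated family by $l$. We claim that, for all tuples $k^l$ of any lengths $p_l\geq1$,

$$\mathbb E\prod_lQ^l_{p_l}(k^l)=\mathbb E\prod_l\tilde Q^l_{p_l}(k^l). \tag{10}$$

The observations of these blocks are independent given $\mathbf y$. By (8), the quantity

$$\mathbb E\prod_l[\zeta^{r_l}]\,Q^l[q^l]$$

is therefore the same in both models for all $r_l\ge1$. We replace its factors by $Q^l_{p_l}(k^l)$, one block at a time.

At a given step, let $F$ and $\tilde F$ be the products of the factors of the other blocks, whether already replaced or not. They have the form allowed in B.1. For the current block, the kernel

$$X=\mathbb E[QF]-\mathbb E[\tilde Q\tilde F]=\mathbb E[UF]\circ V-\mathbb E[\tilde U\tilde F]\circ\tilde V$$

is tame by Lemma A.1. The equalities obtained so far say that $X[q]=0$, that is, $(X\circ W)[f]=0$. Lemma A.2 gives $X\circ W=0$.

In (3), the partition into singletons contributes $X_p(k)\prod_aW_1(k_a)$, and the other partitions involve only $X_1,\dots,X_{p-1}$. Hence $X=0$ by induction on $p$. This completes the step and proves (10).

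### B.3 Separating the covariances between blocks

Let $a$ now run over the entries of all the tuples $k^l$, and let $i(a)$ be the series of entry $a$. An *assignment* $\tau$ sends each entry to a tick of its own block, not necessarily injectively. For entries in different blocks, put

$$G_{aa'}(\tau)=\operatorname{Cov}\big(g_{i(a),\tau(a)},\,g_{i(a'),\tau(a')}\big).$$

A partition of the entries of a block, together with distinct ticks for its parts, is the same thing as an assignment on that block. Expanding $Q=U\circ V$ by (3), the left side of (10) becomes

$$\sum_\tau\Omega_\tau(k)\,B_\tau(k)\,\exp\Big(\sum_{\substack{a<a'\\ \text{in different blocks}}}G_{aa'}(\tau)k_ak_{a'}\Big),$$

where

$$B_\tau(k)=\mathbb E\exp\Big(\sum_ak_ab_{i(a),\tau(a)}\Big),$$

$$\Omega_\tau(k)=\prod_l\Bigg[\exp\Big(-\sum_{a<a'\text{ in }l}\gamma_{i(a)}\big(\tau(a)-\tau(a')\big)k_ak_{a'}\Big)\prod_AV^l_{|A|}(k_A)\Bigg].$$

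Here $A$ runs over the nonempty fibers of $\tau$ in block $l$. Equations (5) and (9) define all these functions for real $k$ as well.

Clear the denominators on both sides of (10). They are products of positive functions $W^l_1(|k_A|)$ and $\tilde W^l_1(|k_A|)$, whose exponents are linear in $k$. Each side becomes a finite linear combination of functions $e^{P(k)}$, with $P$ a real polynomial without constant term. In a term coming from $\tau$, the coefficient of $k_ak_{a'}$ for entries in different blocks is exactly $G_{aa'}(\tau)$.

Functions $e^{P}$ with distinct such $P$ are linearly independent on the positive integer lattice. To see this, restrict them to an integer ray on which the polynomials stay distinct, and compare growth rates. The two sides therefore have the same coefficients, and we may collect the terms with a given array $G$. We conclude that, for every function $\phi$ of arrays and every real $k$,

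$$\sum_\tau\phi(G(\tau))\,\Omega_\tau(k)B_\tau(k)=\sum_{\tilde\tau}\phi(\tilde G(\tilde\tau))\,\tilde\Omega_{\tilde\tau}(k)\tilde B_{\tilde\tau}(k). \tag{11}$$

### B.4 Recovering $N$ and the lags

Set $k=0$ in (11), so that $B_\tau=1$. Write $(s)_p=s(s-1)\cdots(s-p+1)$, with $(s)_0=1$. By (9), $W_p(0)=(N)_p$, which is the $p$-th derivative of $(1+s)^N-1$ at zero. At $k=0$, (5) is the recursion for the derivatives of the inverse function $(1+s)^{1/N}-1$. Hence

$$V_p(0)=(1/N)_p.$$

Fix $i,j$ and a number $c\ne0$. For $t\in I_0$ and $n\ge1$, define

$$J_n(t)=\#\{s\in I_n:K_{ij}(s-t)=c\}.$$

By $\mathcal A_2$, $J_n=0$ for all large $n$. Take the block $(i,0)$ with one entry, and finitely many blocks $(j,n)$, $n\geq1$, with $p_n$ entries. A block with $p_n=0$ is omitted. These blocks lie on different days. Let $\phi$ be the indicator that the single entry of $(i,0)$ has covariance $c$ with every other entry.

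For any finite set $S$, Leibniz's rule applied to $\prod_{t\in S}(1+s)^{1/N}$ gives

$$\sum_{\tau:\{1,\dots,p\}\to S}\ \prod_{t\in S}(1/N)_{|\tau^{-1}(t)|}=(|S|/N)_p.$$

So the left side of (11) equals

$$\frac1N\sum_{t\in I_0}\prod_n\big(J_n(t)/N\big)_{p_n}.$$

Products of falling factorials span all polynomials. Therefore the finitely supported law of $(J_n(t)/N)_{n\ge1}$, with $t$ uniform on $I_0$, is the same in both models.

Define the finite measure

$$\Lambda=\frac1N\sum_{h\ge1:\,K_{ij}(h)=c}\delta_{h/N},$$

and write $t=\lfloor N\omega\rfloor$ with $\omega$ uniform on $[0,1)$. For each $n\ge1$,

$$\sum_{n'\ge n}J_{n'}(t)/N=\Lambda\big([n-\omega,\infty)\big).$$

This is a nondecreasing function of $\omega$. Two nondecreasing functions of a uniform variable that have the same law agree almost everywhere. Since this holds for every $n\geq1$, we get $\tilde\Lambda=\Lambda$.

If some lagged covariance is nonzero, then $\Lambda\neq0$ for a suitable choice of $i,j,c$. Its atoms have mass $1/N$, so $\tilde N=N$. Otherwise $\tilde N=N$ holds by $\mathcal A_4$. Letting $i,j,c$ vary now gives $\tilde{\mathbf K}(h)=\mathbf K(h)$ for $h\geq1$. Negative lags follow by transposition, and the variances were treated in B.1. ∎

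## Appendix C: Proofs of Theorem 3.2 and the corollaries

Let $n(t)$ be the day containing $t$. For finitely supported real arrays $k=(k_{it})$, define

$$\rho_{in}(s)=\frac1N\sum_{t\in I_n}\mathbb Ee^{sb_{it}},\qquad R(k)=\frac{\mathbb E\exp\big(\sum_{i,t}k_{it}b_{it}\big)}{\prod_{i,t}\rho_{i,n(t)}(k_{it})}.$$

### C.1 The two models have the same $R$

In case (a), $R=\tilde R=1$. For cases (b) and (c), we first prove the following claim.

*For all large $H$ and each $i$, the identity is the only map $\tau$ of $\{0,\dots,HN-1\}$ that sends each day into itself and satisfies*

$$K_{ii}(\tau(s)-\tau(t))=K_{ii}(s-t)\quad\text{whenever }n(s)\ne n(t). \tag{12}$$

Let $\mathcal E^+(t)$ be the sum of $K_{ii}(s-t)^2$ over the ticks $s$ of this window that lie on later days than $t$. Define $\mathcal E^-(t)$ in the same way with earlier days. For $t,t+1\in I_n$,

$$\mathcal E^+(t+1)-\mathcal E^+(t)=K_{ii}\big((n+1)N-t-1\big)^2-K_{ii}(HN-1-t)^2.$$

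The first lag lies in $\{1,\dots,N-1\}$, so the first term is bounded below by a positive constant. The second term tends to zero as $H\to\infty$, uniformly over $n\le H/2$. Thus, for large $H$, $\mathcal E^+$ is strictly increasing on each day $n\le H/2$. Likewise, $\mathcal E^-$ is strictly decreasing on each day $n>H/2$. So the pair $(\mathcal E^+,\mathcal E^-)$ distinguishes the ticks of each day.

If $\tau(t)=\tau(t')$, then (12) gives $\mathcal E^\pm(t)=\mathcal E^\pm(t')$, and hence $t=t'$. So $\tau$ permutes each day. Summing squares in (12) now gives $\mathcal E^\pm(\tau(t))=\mathcal E^\pm(t)$, and hence $\tau(t)=t$. This proves the claim.

In case (b), apply (11) to all blocks $(i,n)$ with $n<H$. Give each block $N$ entries, indexed by its ticks. Let $\phi$ be the indicator that the array has the value $K_{ii}(s-t)$ at each pair of entries $(i,s),(i,t)$ on different days. By Theorem 3.1 and the claim, only the identity assignment remains on each side.

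For this assignment, $\Omega_\tau(k)$ is a Gaussian factor divided by $\prod_{i,t}N\rho_{i,n(t)}(k_{it})$. The Gaussian factor is the same in both models by Theorem 3.1. Since $H$ can be arbitrarily large, $\tilde R=R$.

In case (c), apply the same argument to one series at a time, so that the blocks lie on different days. Both $R$ and $\tilde R$ factorize over the series, and again $\tilde R=R$.

### C.2 The fine-scale law

For a multi-index $\beta\in\{0,1,\dots\}^m$, put

$$\nu_n(\beta)=\mathbb E\,\mathbf u_t^\beta\;e^{\beta^T\mathbf K(0)\beta/2}\prod_i\rho_{in}(\beta_i).$$

For a finitely supported sequence of multi-indices $\alpha=(\alpha_t)$, independence gives

$$\mathbb E\prod_t\mathbf x_t^{\alpha_t}=R(\alpha)\,\exp\Big(\sum_{s<t}\alpha_s^T\mathbf K(t-s)\alpha_t\Big)\prod_t\nu_{n(t)}(\alpha_t). \tag{13}$$

The first two factors are the same in both models.

For $\beta\ne0$, expand $\mathbb E\,\mathbf z_n^\beta$ by (13). The terms that place all of $\beta$ on one tick add up to $\nu_n(\beta)$ times a positive coefficient common to both models. Every other term involves only $\nu_n(\beta')$ with $|\beta'|<|\beta|$. Since $\nu_n(0)=1$, induction on $|\beta|$ gives $\tilde\nu_n=\nu_n$. Thus $\mathbf x$ and $\tilde{\mathbf x}$ have the same joint moments.

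Log-normal laws are not determined by their moments, so one more step is needed. By $\mathcal A_1$, there are $c,C>0$ with $c^r\le\mathbb E(u_{it}u_{jt})^{2r}\le C(4r)!$ for all $r\geq1$. Since $\mathbf b_0$ is bounded,

$$\lim_{r\to\infty}\frac{\log\mathbb E(x_{i0}x_{j0})^{2r}}{2r^2}=\operatorname{Var}(g_{i0}+g_{j0}).$$

Hence $\tilde{\mathbf K}(0)=\mathbf K(0)$, and so $\tilde{\mathbf K}=\mathbf K$. Dividing the moments of $\mathbf x$ by those of $e^{\mathbf g}$ shows that $\mathbf u\odot e^{\mathbf b}$ has the same joint moments in both models. Its finite-dimensional moment generating functions are finite everywhere, so these moments determine its law. It is independent of $\mathbf g$, which proves Theorem 3.2. ∎

### C.3 The corollaries

Consider a stable autoregression with positive definite innovation covariance. Its covariance function determines its coefficients, by linear projection on the past, and hence also its order and innovation covariance. In particular, it is not white when $\mathbf C_L\ne\mathbf 0$. Corollary 3.1 therefore follows from Theorems 3.1 and 3.2(a).

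For Corollary 3.2, put $\mathbf A=(\mathbf I-\mathbf A_0)^{-1}$ and $\mathbf C_\tau=\mathbf A\mathbf B_\tau$. Then $\mathbf y=\mathbf g+\mathbf b$, where $\mathbf g$ is driven by $\boldsymbol\eta$ and

$$\mathbf b_t=\sum_{\tau=1}^L\mathbf C_\tau\mathbf b_{t-\tau}+\mathbf A\boldsymbol\xi_t\quad(t\ge0),\qquad\mathbf b_t=\mathbf 0\quad(t<0).$$

Each $\mathbf b_t$ is finite-valued, so Theorems 3.1 and 3.2(b) apply. They identify $N$ and $\mathbf K$, and hence $L$ and the $\mathbf C_\tau$.

By C.1, $R$ is identified. Differentiating $\log R$ at zero identifies every joint cumulant of $\mathbf b$ that involves at least two distinct pairs $(i,t)$. Now consider

$$\mathbf c=\mathbf C_L^{-1}\Big(\mathbf b_L-\sum_{\tau=1}^{L-1}\mathbf C_\tau\mathbf b_{L-\tau}\Big)=\mathbf b_0+\mathbf C_L^{-1}\mathbf A\boldsymbol\xi_L.$$

This is a known linear function of $\mathbf b_1,\dots,\mathbf b_L$. Since $\boldsymbol\xi_L$ is independent of $\mathbf b_0$, we have for $r\ge2$

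$$\operatorname{cum}(b_{i_10},\dots,b_{i_r0})=\operatorname{cum}(b_{i_10},\dots,b_{i_{r-1}0},c_{i_r}),$$

and the right side is identified. The law of the bounded vector $\mathbf b_0=\mathbf A\boldsymbol\xi_0$ is therefore identified up to a shift.

The LiNGAM theorem [17] states that the centered law of $(\mathbf I-\mathbf A_0)^{-1}\boldsymbol\xi$ determines an acyclic $\mathbf A_0$ when the components of $\boldsymbol\xi$ are independent and non-Gaussian with finite positive variances. This gives $\mathbf A_0$, and then $\mathbf B_\tau=(\mathbf I-\mathbf A_0)\mathbf C_\tau$. ∎

## Appendix D: Proof of Theorem 4.1

Cover $\Theta$ by a finite union $\Theta'$ of closed balls contained in the open set of admissible parameters. Each moment of $\mathbf z$ is real-analytic in $\theta$, by (13) and the Yule–Walker equations. By Theorem 3.2(a) with $N$ given, all the moments together determine $\theta$.

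The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian [18]. So the ideal generated on $\Theta'\times\Theta'$ by the differences between the moments at $\theta$ and at $\theta'$ is generated by finitely many of these differences. Thus some $\mu_d$ is injective on $\Theta'$.

The Łojasiewicz inequality [19, Theorem 6.4] states that, if $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^{2c}$ for some $C,c>0$. Hence, on $\Theta'\times\Theta'$,

$$\|\theta-\theta'\|\le C\|\mu_d(\theta)-\mu_d(\theta')\|^{2c}.$$

By (13), the covariance between monomials in two disjoint windows of $\mathbf z$ is a fixed finite linear combination of terms $e^\Delta-1$. Each $\Delta$ is a linear combination of covariances of $\mathbf g$ between the windows, so it decays geometrically with their distance. Therefore $\hat\mu_d-\mu_d(\theta)=O_P(T^{-1/2})$. Since

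$$\|\mu_d(\hat\theta)-\mu_d(\theta)\|\le2\|\hat\mu_d-\mu_d(\theta)\|,$$

the first rate follows.

On each ball, injectivity and the constant rank theorem imply that the Jacobian of $\mu_d$ has full column rank somewhere. By analyticity, it has full column rank almost everywhere. At such a $\theta$, we have $\|\theta'-\theta\|\le C_\theta\|\mu_d(\theta')-\mu_d(\theta)\|$ for $\theta'$ near $\theta$. Together with consistency, this gives the rate $T^{-1/2}$. ∎
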